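# A Quadratic Barrier for Score-Based Fair Recommendation: Tight Query Bounds and Conditional Hardness for Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable fairness-aware recommenders such as fiADMM avoid visiting all user-item pairs, and they give no guarantee on item exposure. This study asks whether a better regulariser or optimiser could supply one. We consider methods that score each pair separately and show every user the top $K$ of $m$ items, on instances where perfect precision and equal exposure are compatible. With many users, a baseline that needs no training attains precision $x$ and Gini index about $x$. We prove that, in the worst case, $\Theta(m^2/K)$ relevance queries in training are necessary and sufficient for precision to exceed the Gini index by any constant in $(0,1)$, provided that a score uses $o(m/K)$ queries. We then show that the barrier persists when the method is handed exact low-dimensional factors of the preferences. If Orthogonal Vectors or Closest Pair needs near-quadratic time on random inputs, then for constant $K$ no method with truly subquadratic training and truly sublinear scoring guarantees an excess of even $m^{-\gamma}$, for some $\gamma>0$.

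**Keywords:** recommender systems; fairness; matrix factorisation; lower bounds

## 1 Introduction

Whether an item is over-exposed depends on the rankings of all users. Methods that control exposure directly therefore scan the whole preference matrix [1, 2, 3]. Togashi and Abe [4] avoid this cost with fiADMM, which adds a penalty on mean predicted scores to implicit alternating least squares (iALS). They prove a convergence theorem and deliberately give up fairness guarantees in exchange for feasibility. The main theorem for its successor, exADMM [5], also concerns convergence.

Is this exchange necessary? A factorised model has near-linear size, and iALS already optimises a sum over all pairs without enumerating them. One might hope that a better regulariser would do the same for exposure, at least when quality and fairness do not conflict.

This work determines how far such improvements can go for methods that rank by per-pair scores. Our reference is a trivial mixture, which gives relevant items to a fraction $x$ of the users and serves the others in round-robin order. Its *margin*, precision minus Gini index, is at least about zero, whereas the optimal margin on our instances is one. We obtain two worst-case results.

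- When preferences are available through a black-box predictor, any constant positive margin requires $\Omega(m^2/K)$ predictions in training or $\Omega(m/K)$ predictions per score (Theorem 1). This bound is unconditional. A training budget of the same order already gives a margin close to one.
- When preferences are given as explicit factors and $K$ is constant, truly subquadratic training with truly sublinear scoring cannot guarantee a margin of $m^{-\gamma}$, for some $\gamma>0$ (Theorem 2). This result assumes average-case hardness of Orthogonal Vectors or Closest Pair.

The second result is the main one. It places no restriction on the regulariser, the optimiser or the form of the scores. Under its assumption, the best trade-off that a scalable scoring method can promise is asymptotically that of the trivial mixture.

## 2 Preliminary

### 2.1 Hardness of Finding a Rare Pair

Consider two lists of $M$ random vectors in $\{0,1\}^D$, with all bits independent. In $\mathrm{OV}(p)$, each bit is one with probability $p$, and the task is to find an orthogonal pair across the lists if one exists. In $\mathrm{CP}$, the bits are uniform, and the task is to find a pair at minimum Hamming distance. Both must be solved with probability $1-o(1)$.

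Kane and Williams [6] initiated the study of $\mathrm{OV}(p)$. For $D=\kappa\log M$, Alman, Andoni and Zhang [7] solve both problems in time $M^{2-\Omega(\log\log\kappa/\log\kappa)}$, a saving that vanishes as $\kappa$ grows.

**Hypothesis 1.** There is no $\delta'>0$ such that, for all $D=M^{o(1)}$ and all $p$, both $\mathrm{OV}(p)$ and $\mathrm{CP}$ can be solved in time $O(M^{2-\delta'})$.

We can alternatively use the *planted OV conjecture* of Kühnemann, Polak and Rosen [8, Conjecture 1, $k=2$]. Let $D=\omega(\log M)$ and $(1-p^2)^D=M^{-4}$. Their planted distribution replaces a random pair of an $\mathrm{OV}(p)$ input by an orthogonal pair. This pair is independent of the other vectors, and each of its members keeps the original marginal distribution. The conjecture states that, for every $\delta'>0$, no $O(M^{2-\delta'})$-time algorithm tells planted from unplanted inputs with constant advantage.

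### 2.2 Known Limits on Fair Allocation

Existing negative results for fair ranking address other obstacles. Singh, Kash and Ohannessian [9] show that scores depending only on relevance and group membership can miss the optimal trade-off. Our scores may depend on the entire input, so they can express every allocation. Cai [10] proves OV-based bounds for verifying group-fair top-$k$ selection, which does not involve exposure across users.

The closest results concern matchings. Cummings et al. [11] show that a coordinator must broadcast $\Omega(m)$ bits for users to find a constant-factor matching. Our instances borrow their pattern of hiding useful edges among edges to a small crowded set, which also appears in distributed lower bounds [12]. Their bound does not limit scalable training, since linear time suffices to write $m$ bits.

Near-quadratic query bounds are known for estimating the size of a maximum matching to small additive error [13, 14]. Coarse estimates, however, take near-linear time [15], whereas we rule out every constant margin. Moreover, a query bound cannot exceed the input size, which is near-linear for a factorised model. We are not aware of an earlier superlinear bound on training time for the trade-off studied here.

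Our reduction uses two known tools. Resampling parts of the input to locate a planted solution comes from search-to-decision reductions [8, 16], and we bound the list of candidates as in the Goldreich–Levin algorithm [17]. We amplify the success probability by mixing the input with fresh noise, in the spirit of [16, 18]. The new step is to show that a method with a positive margin must react when a single user becomes interested in an item. Each training run then tests all items for such a user at once.

## 3 Proposed Lower Bounds

### 3.1 Problem Setting

There are $n$ users, $m$ items and a relevance matrix $\mathbf Y\in\{0,1\}^{n\times m}$. An allocation gives each user $K$ distinct items. Let $\mathrm{Prec}$ be the fraction of the $nK$ slots that hold a relevant item, and let $e_j$ be the fraction that hold item $j$. We use the Gini index with its usual normalisation:

$$\mathrm{Gini}=\frac1{2m}\sum_{j,l}|e_j-e_l|.$$

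The *margin* is $\mathrm{Prec}-\mathrm{Gini}\in[-1,1]$. We call $\mathbf Y$ *conflict-free* if some allocation has margin one. For every item set $\mathcal S$,

$$\sum_{j\in\mathcal S}e_j-\frac{|\mathcal S|}{m}\ \le\ \mathrm{Gini}\ \le\ \|\mathbf e-\mathbf 1/m\|_1. \tag{1}$$

The left inequality follows by keeping only the pairs with exactly one member in $\mathcal S$. The right one is the triangle inequality.

**Methods.** A *method* consists of a randomised training algorithm and a scoring procedure $f(i,j)$. The scoring procedure may read the input, the trained model and the random tape, but it keeps no state between calls. User $i$ receives the $K$ items with the highest scores, with ties broken by index. This covers matrix factorisation (MF), neural scorers, item biases and Plackett–Luce policies implemented by Gumbel noise. MF of dimension $2K+1$ can already express any lists $A_i$, through the scores $-\prod_{l\in A_i}(j-l)^2$.

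**Costs.** Let $T$ bound the cost of training and $\tau$ the cost of one score. By cutting off long runs, we may assume that these bounds hold on all inputs. We consider two kinds of access.

- With *query access*, cost is the number of entries of $\mathbf Y$ read.
- With *factor access*, the input consists of vectors $\mathbf u_i,\mathbf v_j\in\{-d,\dots,d\}^d$ with $y_{ij}=\max\{0,\mathbf u_i^\top\mathbf v_j\}$. Cost is word-RAM time.

The following upper bounds are our reference points. Part (b) is an application of standard online dual descent [19, 20].

**Proposition 1.** *Let $\mathbf Y$ be conflict-free.*

*(a) For $x\in[0,1]$ with $xn$ an integer, a method with no training and one query per score has $\mathrm{Prec}\ge x$ and $\mathrm{Gini}\le x+m/(2nK)$.*

*(b) For $\varepsilon\in(0,1)$, a method with $O(m^2/(K\varepsilon^2))$ training queries and one query per score has expected margin at least $1-\varepsilon$. With factor access and $n\ge 9m/(K\varepsilon^2)$, its training takes $O(n+m^2d/(K\varepsilon^2))$ arithmetic operations.*

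### 3.2 Construction

#### 3.2.1 Keys

Relevance will be determined by matching user keys against item keys. A *key system* specifies a matching relation, a distribution $\mu$ of user keys and a distribution $\nu$ of item keys. For each item key $b$, it also specifies a distribution $\mu_b$ of user keys that match $b$. Let $q$ bound the probability that any fixed user key matches $b\sim\nu$.

#### 3.2.2 Hard instances

Fix integers $h\ge10$ and $M,C\ge1$, and set

$$L=h^4,\qquad W=h^7,\qquad n_0=2WM,\qquad N=n_0K.$$

There are $n_0$ *ordinary users* and $N$ *ordinary items*. The items are divided into $2WK$ classes of size $M$. The distribution $\mathcal H$ is defined as follows.

1. Each ordinary item $j$ independently draws a key $b_j\sim\nu$ and a popularity $t_j$. With probability $1-h^{-2}$, $t_j=L$ and $j$ is a *tail item*. Otherwise $t_j$ is uniform on $\{L+1,\dots,W\}$.
2. Each class has a deck of $n_0$ cards. For each item $j$ of the class, $t_j$ cards are labelled $j$ and carry independent keys from $\mu_{b_j}$. The remaining cards, at least $WM$ of them, are *blank* and carry independent keys from $\mu$.
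3. Each deck is shuffled independently and dealt, one card per ordinary user. Item $j$ is relevant to a user if the key on that user's card from the class of $j$ matches $b_j$.
4. We add $n_0/h$ *universal users*, to whom every item is relevant, and $N/h$ *universal items*, which are relevant to everyone. Finally, every user is replaced by $C$ identical copies.

Thus $m=(1+1/h)N=2h^6(h+1)KM$ and $nK=Cm$. We write $\pi_t=\Pr[t_j=t]$, so that $\pi_t\ge h^{-9}$ for $L\le t\le W$. The method is not told the labels or the popularities.

#### 3.2.3 Winning cards

Computing the actual top-$K$ lists would take quadratic time, so we use a cheaper statistic. Run the method and choose a copy index uniformly from $[C]$. For that copy of each ordinary user, rank only the items that label the user's cards. A labelled card *wins* if its label is among the first $K$ in this ranking. Anyone who knows the labels can find all winners from at most $WN$ scores.

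For a uniformly random ordinary item $J$, define

$$g_t=\Pr[\text{the first card labelled }J\text{ wins}\mid t_J=t].$$

Here "first" refers to the order before shuffling. Cards with the same label are exchangeable, so each of them wins with this probability.

### 3.3 Query Complexity Analysis

**Theorem 1.** *Let $h\ge10$ be an integer, let $m$ be a multiple of $2h^6(h+1)K$, and let $nK$ be a multiple of $m$. If a method with query access has expected margin at least $10/h$ on every conflict-free $n\times m$ instance, then*

$$T+m\tau\ \ge\ \frac{m^2}{3h^{21}K}.$$

*Proof.* We first need the method's guarantee to apply to $\mathcal H$.

**Lemma 1.** *For any key system, an instance from $\mathcal H$ is conflict-free with probability at least $1-2/h$.*

A positive margin then forces the method to favour the cards of unpopular items.

**Lemma 2.** *Let $n_0q\le1/h$. Suppose that a method, with either kind of access, has expected margin at least $10/h$ on every conflict-free instance from $\mathcal H$. Then $g_L-g_{t_1}\ge h^{-5}$ for some $t_1\in\{L+1,\dots,W\}$.*

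We now take keys uniform on $[0,1]$, let equal keys match, and let $\mu_b$ be the point mass at $b$. Then $q=0$. Let $Q_j$ count the queries to column $j$ made during training and while finding the winners, so that $\sum_jQ_j\le T+WN\tau$.

**Lemma 3.** *For this key system and $L\le t<W$, we have $g_t-g_{t+1}\le\mathbb E[Q_J\mid t_J=t]/(WM)$.*

Summing over $L\le t<t_1$ and using $\pi_t\ge h^{-9}$ gives

$$h^{-5}\le\frac{h^9\,\mathbb E Q_J}{WM}\le\frac{h^9(T+WN\tau)}{WMN}.$$

Since $WM=N/(2K)$, we obtain

$$W(T+m\tau)\ge T+WN\tau\ge \frac{N^2}{2Kh^{14}}.$$

The theorem follows from $W=h^7$ and $m\le1.1N$. ∎

Together with Proposition 1(b), this identifies $\Theta(m^2/K)$ as the training cost of every constant margin in $(0,1)$ when $1\le\tau=o(m/K)$. The threshold does not grow with the number of users.

### 3.4 Time Complexity Analysis

With factor access, the method can read the whole input, and counting queries says nothing. We instead use the gap in Lemma 2 to search for a matching pair of keys. Let $\Delta=h^{-12}$.

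> **Algorithm 1: Pair search from a fair recommender**
>
> **Input:** user keys $a_1,\dots,a_M$ and item keys $b_1,\dots,b_M$.
>
> 1. Sample an instance as in $\mathcal H$, using $b_1,\dots,b_M$ as the keys of a uniformly random class. Number the first $M$ blank cards of that class. Fix the copy index and the method's random tape.
> 2. Split $[M]$ into $G=\lceil\sqrt M\rceil$ groups of size at most $G$.
> 3. Repeat $B=\lceil512\Delta^{-2}\ln(4G)\rceil$ times, each time starting from the instance of step 1:
>    - Draw $\mathbf z\in\{\pm1\}^G$ uniformly. For each $i$ whose group $\ell$ has $z_\ell=-1$, overwrite the key on blank card $i$ with $a_i$.
>    - Train the method and find the winners. For each item $j$ of the chosen class, let $\phi_j(\mathbf z)\in\{0,1\}$ indicate whether its first card wins.
> 4. For each $j$, select the $64\Delta^{-2}$ groups $\ell$ with the largest sample means of $\phi_j(\mathbf z)z_\ell$, or all groups if there are fewer. Test $b_j$ against the keys in these groups and report all matches.

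**Theorem 2.** *Assume Hypothesis 1 or the planted OV conjecture. For all constants $K\ge1$, $\delta\in(0,1/2]$ and $c\ge0$, there is $\gamma>0$ with the following property. No method with factor access and*

$$T=O\big((n+m)^{2-\delta}d^c\big),\qquad \tau=O\big((n+m)^{1-\delta}d^c\big)$$

*has expected margin at least $m^{-\gamma}$ on all sufficiently large conflict-free instances with $nK\ge m^{1+2\gamma}$.*

The condition on $nK$ ensures that the result is not an effect of rounding. On these instances, the trivial mixture has margin at least $-m^{-2\gamma}/2$.

*Proof.* Suppose that such a method exists, for a constant $\gamma\le1/40$ to be fixed below. Consider two random lists of $M$ vectors in dimension $D=M^{o(1)}$. Set

$$h=\lceil M^{2\gamma}\rceil,\qquad C=h^2,\qquad \beta=\delta/4.$$

For large $M$ we have $m\le M^{3/2}$, and hence $m^{-\gamma}\ge10/h$ and $C\ge m^{2\gamma}$. We also have $n_0q\le1/h$ whenever $q\le M^{-2+\beta}$.

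The *type* of a pair $(a,b)$ is $(w,w',s)=(\|a\|_1,\|b\|_1,a^\top b)$. Each feasible type defines a key system. The distributions $\mu$ and $\nu$ are uniform on the vectors of weights $w$ and $w'$, keys match when $a^\top b=s$, and $\mu_b$ is uniform on the matches of $b$. By symmetry, every fixed key on either side matches a random key on the other side with the same probability $q$. This probability is computable in time polynomial in $D$.

These instances admit factor access. With $\tilde a=(a,s)$ and $\tilde b=(b,-1)$,

$$\big\langle(1,-\tilde a\otimes\tilde a),(1,\tilde b\otimes\tilde b)\big\rangle=1-(a^\top b-s)^2,$$

which is one for a match and non-positive otherwise. We use one such block of coordinates per class. An ordinary user fills each block from the corresponding card, and an ordinary item fills only its own block. All other blocks are zero. We append $(0,1)$ to ordinary users, $(1,0)$ to ordinary items and universal users, and $(1,1)$ to universal items. This represents $\mathbf Y$ with $d=2WK((D+1)^2+1)+2$.

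Each repetition in Algorithm 1 takes one training run, at most $WN$ scores and $(hD)^{O(1)}M^{3/2}$ further time. Step 4 also takes $(hD)^{O(1)}M^{3/2}$ time. The algorithm therefore runs in time $(hD\log M)^{O(1)}M^{2-\delta}$, with implied exponents independent of $\gamma$.

The next two lemmas concern a type with $q\le M^{-2+\beta}$, to which Lemma 2 applies.

**Lemma 4.** *Draw $(i^*,j^*)$ uniformly from $[M]^2$ and all $b_j$ independently from $\nu$. Draw $a_{i^*}$ from $\mu_{b_{j^*}}$ and the other $a_i$ independently from $\mu$. Then Algorithm 1 reports $(i^*,j^*)$ with probability at least $\alpha=h^{-21}/8$.*

**Lemma 5.** *There is a procedure that calls Algorithm 1 $O(\alpha^{-3}M^{2\beta}\log M)$ times, reports only matching pairs, and has the following property. If any fixed matching pair is placed at any fixed position, and the other keys are drawn independently from $\mu$ and $\nu$, then that pair is missed with probability at most $2M^{-2\beta}$.*

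We now find a pair of every type that occurs in the input. Condition on the weights of all input vectors. The vectors are then independent and uniform given their weights. For each feasible type, there are two cases.

*Case $q>M^{-2+\beta}$.* Test the first $\lceil M^{2-\beta/2}\rceil$ pairs with weights $(w,w')$, or all of them if there are fewer. The events that these pairs match are pairwise independent, because $q$ does not depend on a shared key. By Chebyshev's inequality, we overlook the type with probability at most $1/(qM^{2-\beta/2})\le M^{-\beta/2}$.

*Case $q\le M^{-2+\beta}$.* Replace the vectors of the wrong weight by fresh keys, apply Lemma 5, and keep the reported pairs of original vectors. By a union bound over positions, some matching pair is missed with probability at most $M^2q\cdot2M^{-2\beta}\le2M^{-\beta}$.

There are at most $(D+1)^3=M^{o(1)}$ types, so all are handled correctly with probability $1-o(1)$. A pair is orthogonal when $s=0$, and its Hamming distance is $w+w'-2s$. We have thus solved $\mathrm{OV}(p)$ and $\mathrm{CP}$ in time

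$$h^{O(1)}M^{2-\delta/2+o(1)}+M^{2-\delta/8+o(1)}.$$

This is $O(M^{2-\delta/9})$ when $\gamma$ is small enough in terms of $\delta$ and $c$, which contradicts Hypothesis 1.

For the planted conjecture, take $D=\Theta(\log^2M)$, so that $p^2D=(4+o(1))\ln M$. With probability $1-o(1)$, both planted vectors have weight $(1+o(1))pD$. Their type then satisfies

$$q\le(1-w/D)^{w'}\le e^{-ww'/D}=M^{-4+o(1)}.$$

After conditioning on the planted pair, its position and all weights, Lemma 5 shows that we find it with probability $1-o(1)$. An unplanted input contains an orthogonal pair with probability at most $M^{-2}$. The same algorithm therefore contradicts the planted conjecture. ∎

To exclude a constant margin, the proof may take $h$ constant. The hard instances then have $n=\Theta(m)$ and $d=O(D^2)$, which is polylogarithmic under the planted conjecture. Proposition 1(b) shows that the exponent two is optimal.

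**Implications for fiADMM.** An epoch of fiADMM on feedback $\mathbf R$ costs $O(\mathrm{nz}(\mathbf R)d^2+nd^2+md^3)$ [4]. Suppose that $\mathbf R$ records the relevant pairs among $o(m^2/K)$ sampled entries of $\mathbf Y$. Then Theorem 1 excludes a guaranteed constant margin for every choice of regulariser. One might attribute this to a shortage of data. Under its assumption, Theorem 2 shows that supplying the exact factors does not help while training remains truly subquadratic.

**Scope.** The bounds are worst-case and asymptotic, so they are consistent with the gains observed on benchmarks in [4, 5]. We have not optimised the exponent 21. The theorems do not cover re-rankers that process whole lists jointly or accumulate exposure counts while serving [21]. Nor do they cover side information that is itself expensive to generate, such as complete lists of relevant items.

The Appendix proves Proposition 1 and the lemmas.

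## 4 Conclusion

We asked whether scalable score-based recommenders must forgo exposure guarantees. With query access, every constant margin in $(0,1)$ costs $\Theta(m^2/K)$ training queries in the worst case, unless individual scores are expensive. With explicit factors and constant $K$, the quadratic barrier remains under average-case hardness assumptions. Under these assumptions, a non-trivial guarantee at the cost of iALS must rely on further structure in the data or on a richer serving procedure. We do not know whether Theorem 2 follows from the worst-case Orthogonal Vectors conjecture. The optimal dependence on the margin is also open.

## A Proofs

### A.1 Proof of Proposition 1

(a) Use $f(i,j)=y_{ij}$ for the first $xn$ users. Each of them has at least $K$ relevant items, so $\mathrm{Prec}\ge x$. Give the other users consecutive cyclic intervals of $K$ items. The first group contributes at most $x$ to the Gini index. The exposure counts from the second group differ by at most one, so it contributes at most $m/(2nK)$.

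(b) Let $S=\lceil9m/(K\varepsilon^2)\rceil$ and $r=\sqrt{m/(KS)}\le\varepsilon/3$. If $n<S$, read all of $\mathbf Y$ and store an allocation of margin one.

Otherwise, start from $\boldsymbol\theta^1=\mathbf 0$. At step $k\le S$, sample a user $i$ uniformly and read the row of $i$. Let $\mathbf x^k$ be $1/K$ times the indicator of the top $K$ items under $y_{ij}-\theta^k_j$. Obtain $\boldsymbol\theta^{k+1}$ by clipping $\boldsymbol\theta^k+\sigma(\mathbf x^k-\mathbf 1/m)$ to $[-1,1]^m$, where $\sigma=\sqrt{mK/S}$. After training, each user draws an independent uniform $k(i)\in[S]$, and we set $f(i,j)=y_{ij}-\theta_j^{k(i)}$. These steps have the stated costs.

For $\boldsymbol\theta\in[-1,1]^m$, expand $\|\boldsymbol\theta^{k+1}-\boldsymbol\theta\|_2^2$ and telescope. Since $\|\mathbf x^k-\mathbf 1/m\|_2^2\le1/K$,

$$\frac1S\sum_k\langle\boldsymbol\theta-\boldsymbol\theta^k,\mathbf x^k-\mathbf 1/m\rangle\le\frac{m}{2\sigma S}+\frac{\sigma}{2K}=r.$$

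Let $P^k$ and $\mathbf e^k$ be the precision and exposure shares when all users are ranked with $\boldsymbol\theta^k$. Then $\mathbf e^k$ is the conditional mean of $\mathbf x^k$, and $\mathbb E\,\mathrm{Prec}=S^{-1}\sum_k\mathbb EP^k$. Comparing with an allocation of margin one gives $P^k-\langle\boldsymbol\theta^k,\mathbf e^k-\mathbf 1/m\rangle\ge1$. Maximising the display over $\boldsymbol\theta$ and taking expectations yields

$$\mathbb E\Big\|\frac1S\sum_k\mathbf x^k-\mathbf 1/m\Big\|_1\le\mathbb E\,\mathrm{Prec}-1+r.$$

The vectors $\mathbf x^k-\mathbf e^k$ are martingale differences with second moments at most $1/K$. Their average therefore has expected $\ell_1$ norm at most $r$. Likewise, independence of the $k(i)$ gives $\mathbb E\|\mathbf e-S^{-1}\sum_k\mathbf e^k\|_1\le\sqrt{m/(nK)}\le r$. By (1), $\mathbb E\,\mathrm{Gini}\le\mathbb E\,\mathrm{Prec}-1+3r$. ∎

### A.2 Proof of Lemma 1

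It suffices to treat $C=1$, since copies can receive the same list. Put weight $1/L$ on $(i,j)$ whenever user $i$ holds a card labelled by a tail item $j$. Every tail item then has total weight one.

The number $X_i$ of tail cards held by user $i$ is a sum of $2WK$ independent indicators, each with mean at most $ML/n_0=L/(2W)$. Its mean and variance are at most $LK$, so

$$\mathbb E\,(X_i/L-K)_+\le\sqrt{K/L}\le K/h^2.$$

Scale down every row whose weight exceeds $K$ to weight $K$, and write the remaining total as $N-Z$. Non-tail items and scaling each lose at most $N/h^2$ in expectation. By Markov's inequality, $Z\le N/h$ with probability at least $1-2/h$.

Assume this event. The deficits of ordinary users from $K$ sum to $Z$, as do the deficits of ordinary items from one. Spread each user's deficit evenly over the universal items, and each item's deficit evenly over the universal users. Spread a further weight of $N/h-Z$ evenly over the pairs of a universal user and a universal item.

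All rows now sum to $K$, all columns sum to one, and only relevant pairs carry weight. The incidence matrix of a bipartite graph is totally unimodular, so a non-negative integer solution with the same properties exists. Its entries are zero or one because the columns sum to one. It is an allocation of margin one. ∎

### A.3 Proof of Lemma 2

Margins lie in $[-1,1]$, so by Lemma 1 the expected margin under $\mathcal H$ is at least $10/h-4/h=6/h$.

Let $\mathcal S$ consist of the universal items and the non-tail ordinary items. Then $\mathbb E|\mathcal S|/m=1/h$. By (1), the margin is at most $|\mathcal S|/m$ plus the fraction of slots that hold a relevant tail item. These slots are of three kinds.

- The user is universal. Such slots form a fraction of at most $1/h$.
- The user is ordinary and holds no card labelled by the item. The user's key for that class is then independent of the item's key. The expected fraction is at most $Cn_0Nq/(Cm)\le1/h$.
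- The user holds a card labelled by the item. An item in the top $K$ of the catalogue is also in the top $K$ of any subset containing it, so the card wins for that copy. The expected fraction is at most $CN\pi_LLg_L/(Cm)\le Lg_L$.

Hence $6/h\le3/h+Lg_L$, which gives $g_L\ge3h^{-5}$.

On the other hand, at most $n_0K=N$ cards win, so $\sum_t\pi_t\,t\,g_t\le1$. Since $\sum_{t>L}\pi_t\,t\ge W/(2h^2)=h^5/2$, some $t_1>L$ has $g_{t_1}\le2h^{-5}$. ∎

### A.4 Proof of Lemma 3

Draw an instance conditioned on $t_J=t$, train the method and find the winners. Then choose a uniformly random blank card in the class of $J$, and give it the label $J$ and the key $b_J$. The new instance is distributed as $\mathcal H$ conditioned on $t_J=t+1$.

Almost surely, the two matrices differ only in column $J$, at the copies of the holder of that card. There are at least $WM$ blank cards, so the original run read one of these entries with conditional probability at most $Q_J/(WM)$. If it read none, the same random tape gives the same scores for all previously labelled pairs. The holder of the first card labelled $J$ has the same cards as before, so that card has the same outcome. Taking expectations proves the lemma. ∎

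### A.5 Proof of Lemma 4

By Lemma 2, some $t$ with $L\le t<W$ has $g_t-g_{t+1}\ge h^{-5}/W=\Delta$. Condition on $t_{j^*}=t$, which has probability at least $h^{-9}$. Because the class is random, $j^*$ is a uniformly random ordinary item. Fix $i^*$ and $\mathbf z$, and let $\ell^*$ be the group of $i^*$.

If $z_{\ell^*}=+1$, all blank cards carry independent keys from $\mu$. The instance is distributed as $\mathcal H$ given $t_{j^*}=t$, so $\mathbb E\,\phi_{j^*}(\mathbf z)=g_t$.

If $z_{\ell^*}=-1$, blank card $i^*$ carries a key from $\mu_{b_{j^*}}$. For the analysis, label this card $j^*$. The instance is then distributed as $\mathcal H$ given $t_{j^*}=t+1$. The relabelling does not change $\phi_{j^*}(\mathbf z)$, because the method sees no labels and the holder of the first card has no other card from this class. Hence $\mathbb E\,\phi_{j^*}(\mathbf z)=g_{t+1}$.

For fixed input and fixed choices in step 1, let $\hat\phi(\ell)=\mathbb E_{\mathbf z}[\phi_{j^*}(\mathbf z)z_\ell]$. We have shown that

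$$\mathbb E\,\hat\phi(\ell^*)=(g_t-g_{t+1})/2\ge\Delta/2.$$

Since $\hat\phi(\ell^*)\le1$, it is at least $\Delta/4$ with probability at least $\Delta/4$. Condition on this event.

By Hoeffding's inequality, all $G$ sample means for $j^*$ are within $\Delta/16$ of their expectations, except with probability $2G\exp(-B\Delta^2/512)\le1/2$. In that case, every group whose sample mean is at least that of $\ell^*$ has $\hat\phi(\ell)\ge\Delta/8$. Bessel's inequality gives $\sum_\ell\hat\phi(\ell)^2\le1$, so there are at most $64\Delta^{-2}$ such groups. Step 4 therefore selects $\ell^*$ and reports the pair. The overall probability is at least $h^{-9}\cdot(\Delta/4)\cdot(1/2)=\alpha$. ∎

### A.6 Proof of Lemma 5

Before each call to Algorithm 1, apply one uniformly random coordinate permutation to all keys, and shuffle the two lists independently. Coordinate permutations act transitively on the pairs of a given type. The input to the call is therefore distributed as in Lemma 4. Let $\psi(\xi)\in[0,1]$ be the probability that such a call reports the fixed pair when the other keys are $\xi$. Then $\mathbb E\psi\ge\alpha$.

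Set $\eta=\alpha M^{-\beta}$. In one round, we keep each input key independently with probability $\eta$, resample the rest, and make one such call. We retain only the reported pairs in which both keys were kept. Given $\xi$, the round finds the fixed pair with probability $\eta^2(\mathrm T_\eta\psi)(\xi)$, where $\mathrm T_\eta$ averages over the resampling of $\xi$.

The operator $\mathrm T_\eta$ multiplies each component of order $k$ in the orthogonal decomposition on a product space by $\eta^k$ [22, Section 8.3]. It thus preserves the mean, and $\mathrm{Var}(\mathrm T_\eta\psi)\le\eta^2\mathrm{Var}(\psi)\le\eta^2/4$. Chebyshev's inequality gives

$$\Pr_\xi[(\mathrm T_\eta\psi)(\xi)<\alpha/2]\le\eta^2/\alpha^2=M^{-2\beta}.$$

For every other $\xi$, all of $\lceil2\eta^{-2}\alpha^{-1}\ln M\rceil$ independent rounds fail with probability at most $1/M\le M^{-2\beta}$. ∎
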